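\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Trade-off Between Coding Weight and Straggler Resilience in Distributed Sparse Matrix-Vector Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded matrix-vector multiplication keeps a sparse input sparse only if the weight, the number of submatrices combined at a worker node, is small. For $n=k+s$ nodes with storage fraction $1/k$ and $s\le k$, Das, Ramamoorthy, Love and Brinton showed that weight $\lceil k(s+1)/n\rceil$ is necessary and sufficient to survive every set of $s$ stragglers. We extend this result to a trade-off for all weights $3\le\omega\le k$. First we prove that every linear scheme of weight $\omega$ fails on at least a fraction $(1+4\sqrt{f/n})^{-2}(1-e^{-\Lambda_f})$ of the sets of $f\le s$ stragglers, with $\Lambda_f$ explicit. Next we construct one scheme that fails on at most a fraction $(1+o(1))(1-e^{-\Lambda_f})$ for all $f\le s$ at once, as $k\to\infty$. It is asymptotically optimal for $f=o(n)$ and within a factor $15$ otherwise. In particular, a fixed weight $\omega\ge3$ allows decoding from almost all sets of $k$ nodes if and only if $s=o(n^{1-1/\omega})$, whereas decoding from all such sets requires weight above $s/2$.
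\end{abstract}

\section{Introduction}
\label{sec:intro}
Large matrix computations are routinely split among many worker nodes, and a few slow or failed nodes, the stragglers, can then hold up the whole job. Coding removes the need to wait for them \cite{lee,yu}. To compute $\bfA^T\bfx$, a central node cuts $\bfA$ into $k$ block-columns and gives one linear combination of them to each of $n=k+s$ nodes. With an MDS code, any $k$ results determine the product, and no smaller number can.

When $\bfA$ is sparse, the work of a node grows with the number of block-columns that it combines, called the weight. The scheme in \cite{lowweight} has weight $\min(s+1,k)$. Das, Ramamoorthy, Love and Brinton \cite{source} lowered this, for $s\le k$, to
\begin{equation}\label{eq:hat}
\hat\omega=\lceil k(s+1)/n\rceil ,
\end{equation}
and showed that a smaller weight cannot survive every set of $s$ stragglers. Their later paper \cite{journal} treats matrix-matrix products and heterogeneous nodes. The same value arises for sparsest balanced generator matrices of MDS codes, which Dau, Song, Dong and Yuen \cite{dau} showed to exist for all $n$ and $k$; see \cite{song,chen} for small fields.

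The weight \eqref{eq:hat} exceeds $s/2$, so much of the sparsity is lost in a large system. These results do not say how many straggler sets must become undecodable at a lower weight. Work on random stragglers gives partial answers. The closest is by Dimakis, Prabhakaran and Ramchandran \cite{dimakis}. At a fixed rate, they send each block to $O(\log k)$ independently chosen nodes, decode from a given set of $k$ nodes with high probability, and show that this order is necessary for independent placement. The sparse code of \cite{wang} uses $\Theta(k)$ results. The sparse Khatri-Rao codes of \cite{ji} draw their supports at random and allow extra computations at the central node. To our knowledge, the least failure probability over all schemes of a given weight has not been determined.

In this work we determine it for $s\le k$, weight at least three and large $k$. The answer is asymptotically exact when $o(n)$ nodes straggle, and is within a factor $15$ otherwise. After formulating the problem (Sec.~\ref{sec:form}), we prove a lower bound for every linear scheme, however finely it partitions the columns of $\bfA$ (Sec.~\ref{sec:lower}). Next we give a scheme with only $k$ block-columns that matches this bound for all numbers of stragglers simultaneously (Sec.~\ref{sec:approach}). Both bounds vanish exactly when the weight reaches $\hat\omega$, so the result of \cite{source} is the endpoint of the trade-off. Finally, we find the minimum weight for any failure probability up to $1/30$, within an additive constant (Sec.~\ref{sec:weight}). For instance, with $s\approx\sqrt n$, weight $3$ replaces $\hat\omega\approx\sqrt n$ at the cost of a fraction of about $n^{-1/2}$ of the straggler sets.

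The construction uses two classical ideas: counting arguments for random expanders \cite{pinsker}, and the principle that isolated vertices are the main obstacle to a matching in a random graph \cite{er}. The lower bound counts pivotal nodes, as in threshold arguments for codes \cite{tz}. Its main difficulty is that a scheme could place many blocks on nearly the same nodes, so that they tend to be lost together. We show that this gains at most a constant factor, and asymptotically nothing when $o(n)$ nodes straggle.

\section{Problem Formulation}
\label{sec:form}
The system has $n=k+s$ worker nodes and computes $\bfA^T\bfx$ for $\bfA\in\mathbb R^{t\times r}$ and $\bfx\in\mathbb R^t$. Each node stores $\bfx$ and $r/k$ encoded columns. As in \cite{source}, we assume $1\le s\le k$ throughout.

\begin{definition}
A \emph{scheme} partitions $\bfA$ into $k\ell$ equal block-columns $\bfA_j$, called blocks, and assigns $\ell$ linear combinations of them to each node. The coefficients do not depend on $\bfA$ or $\bfx$. The scheme has \emph{weight} $\omega$, an integer, if at most $\omega\ell$ blocks participate at each node.
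\end{definition}

The model of \cite{source} is $\ell=1$, and our construction stays within it. Our lower bound allows every $\ell$. We write $T_j$ for the set of nodes in which $\bfA_j$ participates.

\begin{definition}
A set $B$ of stragglers is \emph{decodable} if the coefficient vectors at the other nodes have rank $k\ell$. The \emph{failure probability} $P_f$ is the fraction of the sets of $f$ nodes that are not decodable.
\end{definition}

Clearly $P_f$ is nondecreasing in $f$, and $P_f=1$ for $f>s$. Resilience to $s$ stragglers in the sense of \cite{source} means $P_s=0$. If the jobs are dealt to the nodes in a random order, then $P_f$ is also the probability of failure for \emph{every} set of $f$ stragglers chosen independently of that order.

A random set of $f$ nodes contains $b$ given nodes with probability $p_f(b)=\binom fb/\binom nb$, taken to be $0$ for $b>f$. For $f\le s$,
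\begin{equation}\label{eq:ratio}
p_f(b+1)\le (f/n)\,p_f(b)\le p_f(b)/2 .
\end{equation}
Now set
\[
D=\lfloor n\omega/k\rfloor,\qquad k_1=n\omega-kD,\qquad k_0=k-k_1,
\]
so that $\omega\le D\le2\omega$ and $k_0\ge1$. Our bounds are stated in terms of
\begin{equation}\label{eq:Lambda}
\Lambda_f=\Lambda_f(\omega)=k_0\,p_f(D)+k_1\,p_f(D+1).
\end{equation}
This is the expected number of blocks that lose all their nodes when $n\omega$ participations are shared as evenly as possible among $k$ blocks.

\section{Minimum Failure Probability}
\label{sec:lower}
The following bound holds at every system size.

\begin{proposition}\label{prop:lower}
Let $1\le s\le k$ and $2\le\omega\le k$. Every scheme of weight $\omega$ satisfies, for all $0\le f\le s$,
\[
P_f\ \ge\ \frac{1-e^{-\Lambda_f}}{\bigl(1+4\sqrt{f/n}\bigr)^2}\ \ge\ \frac{1-e^{-\Lambda_f}}{15}.
\]
\end{proposition}

We need a variance form of the Brascamp--Lieb inequalities on the symmetric group \cite{barthe}. Appendix~\ref{app:var} gives a direct proof.

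\begin{claim}\label{clm:var}
Let $B$ be a uniformly random set of $g$ nodes. For each set $T$ of nodes, let $\varphi_T$ be a function of $B\cap T$ and let $\nu(T)\ge0$. If $\sum_{T\ni v}\nu(T)\le w$ for every node $v$, then
\[
\Var\Bigl(\sum_T\nu(T)\varphi_T\Bigr)\le 2w\sum_T\nu(T)\Var\varphi_T .
\]
\end{claim}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume $f\ge D$, since otherwise $\Lambda_f=0$. We may also assume that no $T_j$ is empty, since otherwise $P_f=1$.

\emph{Step 1: Enlarging the small sets.}
Put $h=\lfloor D/2\rfloor$. We define a measure $\nu$ on sets of nodes by giving mass $1/\ell$ to each block $j$. If $|T_j|\ge h$, this mass is placed on $T_j$. Otherwise it is spread uniformly over the supersets of $T_j$ of size $h$. Every node $v$ then satisfies
\begin{equation}\label{eq:load}
\sum_{T\ni v}\nu(T)\le\omega+\frac{kh}{n}\le D+h\le4h .
\end{equation}

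Let $M_g=\sum_T\nu(T)p_g(|T|)$. We show that $M_f\ge\Lambda_f$. Let $L$ be the affine function that agrees with $p_f$ at $D$ and $D+1$. By \eqref{eq:ratio}, $p_f$ is nonincreasing and convex. Hence $L$ is nonincreasing and $L(b)\le p_f(b)$ for all integers $b\ge0$. For $1\le b<h$ we also have
\[
L(b)\le D\,p_f(D)\le2^{D-h}p_f(D)\le p_f(h).
\]
The average of the $|T_j|$ is at most $n\omega/k$, and therefore
\begin{equation}\label{eq:MLambda}
M_f\ge\frac1\ell\sum_jL(|T_j|)\ge kL(n\omega/k)=\Lambda_f .
\end{equation}

\emph{Step 2: Adding one straggler.}
Fix $0\le g<f$, let $B$ be a random set of $g$ nodes, and put
\[
Z=\sum_T\nu(T)\one\{|T\setminus B|=1\},\qquad \Delta=M_{g+1}-M_g .
\]
Adding a random node to $B$ shows that $\E Z=(n-g)\Delta$. Also, $p_{g+1}(b)-p_g(b)=b\,p_{g+1}(b)/(g+1)$, so $\Delta\ge hM_{g+1}/(g+1)$. Claim~\ref{clm:var} and \eqref{eq:load} give $\Var Z\le8h\,\E Z$. With $\beta=16f/n$, it follows that if $M_{g+1}>0$, then
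\begin{equation}\label{eq:varZ}
\frac{\Var Z}{(n-g)^2}\le\frac{8h\Delta}{n-g}\le\frac{8(g+1)}{n-g}\cdot\frac{\Delta^2}{M_{g+1}}\le\frac{\beta\Delta^2}{M_{g+1}} .
\end{equation}

Suppose that $B$ is decodable. For $v\notin B$, let $J_v$ be the set of blocks with $T_j\setminus B=\{v\}$. These blocks occur in only $\ell$ of the remaining combinations, so $|J_v|\le\ell$. No $T_j$ lies inside $B$, so every block that contributes to $Z$ belongs to some $J_v$. Thus at least $Z$ nodes $v$ have $J_v\ne\emptyset$, and for each of them $B\cup\{v\}$ is not decodable. Bounding a covariance by the Cauchy--Schwarz inequality, we get
\begin{align}
P_{g+1}-P_g&\ge\frac{\E[Z\,\one\{B\text{ is decodable}\}]}{n-g}\nonumber\\
&\ge(1-P_g)\Delta-\frac{\sqrt{P_g\Var Z}}{n-g}.\label{eq:step}
\end{align}

\emph{Step 3: Induction on the number of stragglers.}
Let $\kappa=(1+\sqrt\beta)^{-2}$, and note that $\kappa+\sqrt{\kappa\beta}\le1$. We prove that
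\begin{equation}\label{eq:ind}
P_g\ge\kappa(1-e^{-M_g})\qquad(0\le g\le f).
\end{equation}
This holds for $g=0$ because $M_0=0$. Assume it for some $g<f$. If $P_g\ge\kappa(1-e^{-M_{g+1}})$, then monotonicity gives it for $g+1$. Otherwise $P_g<\kappa$ and $P_g<\kappa M_{g+1}$. In that case \eqref{eq:varZ} and \eqref{eq:step} yield
\[
P_{g+1}-P_g\ge\Delta\bigl(1-P_g-\sqrt{\kappa\beta}\bigr)\ge\Delta(\kappa-P_g).
\]
Hence $\kappa-P_{g+1}\le e^{-\Delta}(\kappa-P_g)\le\kappa e^{-M_{g+1}}$, as required.

Combining \eqref{eq:ind} with \eqref{eq:MLambda} proves the first inequality. The second follows from $f\le n/2$.
\end{proof}

Since $\Lambda_f>0$ exactly when $f\ge D$, Proposition~\ref{prop:lower} shows that $P_s=0$ forces $D\ge s+1$. This is the bound $\omega\ge\hat\omega$ of \cite{source}.

\begin{example}
One system studied in \cite{source} has $n=36$, $k=28$ and $\hat\omega=7$. At weight $4$ we have $D=5$, $k_0=24$, $k_1=4$ and $\Lambda_8\approx0.0036$. Thus every scheme of weight $4$ has $P_8>4\times10^{-4}$.
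\end{example}

\section{Proposed Approach}
\label{sec:approach}
To match Proposition~\ref{prop:lower}, we give every block $D$ or $D+1$ nodes, and we make all causes of failure other than the complete loss of a block negligible. Alg.~\ref{alg:main} does this with $\ell=1$ for $3\le\omega\le k$.

It fills a list of $n\omega$ positions with nodes. The list is divided in two ways: into $\omega$ consecutive \emph{rounds} of length $n$, and into $k$ consecutive \emph{segments}, one for each block. Segment $j$ has length $d_j\in\{D,D+1\}$. As $d_j\le\lceil n\omega/k\rceil\le n$, a segment meets at most two rounds. If it meets two, its first part is the \emph{tail} of one round and its second part is the \emph{head} of the next. Heads and tails may be empty.

\begin{algorithm}[t]
\caption{Proposed scheme of weight $\omega$}
\label{alg:main}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
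\Input{$\bfA$, $\bfx$, $n=k+s$ nodes with $1\le s\le k$, and a weight $3\le\omega\le k$.}
Cut $\bfA$ into blocks $\bfA_0,\dots,\bfA_{k-1}$\;
Cut a list of $n\omega$ positions into $k_0$ segments of length $D$ and $k_1$ segments of length $D+1$\;
\For{$i\gets1$ \KwTo $\omega$}{
Fill round $i$ with a permutation of the nodes, chosen uniformly among those whose head has no node in common with the tail of round $i-1$\;
}
Let $T_j$ be the set of nodes in segment $j$\;
Give node $v$ the vector $\bfx$ and the matrix $\sum_{j:\,v\in T_j}r_{vj}\bfA_j$, with the $r_{vj}$ drawn independently from a continuous distribution\;
\Output{$\bfA^T\bfx$, as soon as the returned combinations have rank $k$.}
\end{algorithm}

No segment repeats a node, and every node occurs once in each round. Hence $|T_j|=d_j$, and every node combines exactly $\omega$ blocks.

\begin{example}
For $n=6$, $k=4$ and $\omega=3$, the segment lengths are $4,4,5,5$. The rounds $012345$, $130245$, $102345$ give the segments $0123$, $4513$, $02451$, $02345$. Node $0$ then combines $\bfA_0$, $\bfA_2$ and $\bfA_3$.
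\end{example}

\subsection{Straggler Resilience Guarantee}
For a nonempty set $J$ of blocks, let $\calN(J)=\bigcup_{j\in J}T_j$, and put
\[
d(J)=\min_{j\in J}d_j,\qquad \sigma(J)=|\calN(J)|-|J|+1 .
\]
It takes $\sigma(J)$ stragglers in $\calN(J)$ to leave $J$ with fewer than $|J|$ nodes. In this subsection, asymptotic notation refers to $k\to\infty$ and is uniform in $s$, $\omega$ and $f$.

\begin{lemma}\label{lem:exp}
There is an absolute constant $c>0$ such that the output of Alg.~\ref{alg:main} has the following property with probability $1-o(1)$. Every set $J$ with $|J|\ge2$ satisfies
\begin{equation}\label{eq:exp}
\sigma(J)\ge\min\{s+1,\ d(J)+cD|J|\},
\end{equation}
apart from at most $k_0/\sqrt n$ exceptional pairs $J$. These occur only when $D=3$, and they have $|\calN(J)|=4$.
\end{lemma}

The rounds are dependent. The next claim, proved in Appendix~\ref{app:prod}, shows that the bound for independent rounds still holds.

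\begin{claim}\label{clm:prod}
Let the segments of $J$ occupy $a_i$ positions of round $i$, and let $U$ be a fixed set of $u$ nodes. Then
\[
\Pr[\calN(J)\subseteq U]\le\prod_{i=1}^\omega\pi(a_i),\qquad \pi(a)=\binom ua\Big/\binom na .
\]
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Fix $2\le m\le k$ and $d\in\{D,D+1\}$, and put
\[
u=m-1+\min\{s,\lceil d+cDm\rceil-1\},\qquad y=n-u .
\]
A set $J$ with $|J|=m$ and $d(J)=d$ violates \eqref{eq:exp} exactly when $|\calN(J)|\le u$. Let $Q$ be the probability that such a set exists. We may assume $u\ge D$, since otherwise $Q=0$. We have
\begin{equation}\label{eq:u}
m\le u\le m+D+cDm,\qquad y>k-m .
\end{equation}
In particular $\binom km\le\binom nu$, so there are at most $\binom nu^2$ pairs $(J,U)$ with $|J|=m$ and $|U|=u$.

Let $X=\sum_ia_i$, so that $X\ge md\ge m\omega$. The product in Claim~\ref{clm:prod} is at most each of
\begin{equation}\label{eq:three}
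\Bigl(\frac un\Bigr)^{X},\qquad\Bigl(1-\frac X{n\omega}\Bigr)^{\omega y},\qquad\pi(m)^\omega .
\end{equation}
The first bound uses $\pi(a)\le(u/n)^a$. The second uses $\pi(a)=\binom{n-a}y/\binom ny\le(1-a/n)^y$ and the AM--GM inequality. The third holds because $\pi$ is nonincreasing and log-concave, and the $a_i$ have average at least $m$.

Let $\gamma=10^{-3}$. Choose $\theta\in(0,1/8)$ such that
\begin{equation}\label{eq:theta}
3\theta\bigl(1+\xi+\ln(1/\theta)\bigr)\le\xi/2\quad\text{for all }\xi\ge\gamma,
\end{equation}
and set
\[
m_0=\frac3\theta,\quad D_0=200m_0,\quad m_1=\frac{2D_0}\theta,\quad c=\frac1{D_0m_1}.
\]

\emph{Case 1: $y\le\gamma n$.} Since $D\ge3$ and $n\le2k$,
\[
1-\frac X{n\omega}\le\frac{(k-m)(D+1)}{kD}\le\frac{3y}n .
\]
The second bound in \eqref{eq:three} gives
\[
Q\le(en/y)^{2y}(3y/n)^{3y}\le(200y/n)^y .
\]
By \eqref{eq:u}, at most $2y$ pairs $(m,d)$ share a value of $y$. Their total contribution is at most $\sum_{1\le y\le\gamma n}2y(200y/n)^y=o(1)$.

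In the remaining cases $y>\gamma n$, so $\xi=\ln(n/u)\ge\gamma$.

\emph{Case 2: $D\ge D_0$ and $m\ge m_0$.} Here \eqref{eq:u} gives $u\le\theta Dm$. By the first bound in \eqref{eq:three} and by \eqref{eq:theta},
\[
\ln Q\le2u(1+\xi)-u\xi/\theta\le-u\xi/2 .
\]

\emph{Case 3: $D\ge D_0$ and $m<m_0$.} Here $u\le1.01D$. Also $u\le m_0+s$, so $\alpha=u/n\le0.51$ for large $k$. It suffices to bound the probability that some two blocks together occupy at most $u$ nodes. For two blocks, at most four $a_i$ are nonzero and their sum is at least $2D$. Hence
\[
\sum_ia_i(a_i-1)\ge D^2-2D\ge0.96u^2 .
\]
We use the elementary estimates
\[
\pi(a)\le\alpha^ae^{-(1-\alpha)a(a-1)/(2u)},\quad
\binom nu\le\alpha^{-u}e^{u(1-\alpha/2)} .
\]
The first comes from $\frac{u-b}{n-b}\le\alpha e^{-b(1-\alpha)/u}$ for $0\le b\le u$. The second comes from $\binom nu\le\alpha^{-u}(1-\alpha)^{-(n-u)}$. Claim~\ref{clm:prod} now gives
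\[
Q\le k^2\bigl(\alpha^{0.98}e^{0.52}\bigr)^u\le k^2\alpha^{u/6}.
\]

\emph{Case 4: $D<D_0$ and $m\ge m_1$.} Here $u-m\le\theta u$. Since $\pi(m)=\binom{n-m}{u-m}/\binom nu$ and $\omega\ge3$, the third bound in \eqref{eq:three} gives $Q\le\binom n{u-m}^3/\binom nu$. Thus
\[
\ln Q\le3\theta u\bigl(1+\xi+\ln(1/\theta)\bigr)-u\xi\le-u\xi/2 .
\]

In Cases 2--4 we have $24\le u\le(1-\gamma)n$. On this interval $(u/n)^{u/6}=O(n^{-4})$, because $u\ln(n/u)$ is concave. So $Q=O(n^{-2})$, and the sum over the at most $2k$ pairs $(m,d)$ is $o(1)$.

\emph{Case 5: $D<D_0$ and $m<m_1$.} There are boundedly many such pairs $(m,d)$. As $cDm<1$, we have $u\le m-1+d$, and the first bound in \eqref{eq:three} gives
\[
Q=O(n^{m+u-md})=O\bigl(n^{1-(m-1)(d-2)}\bigr).
\]
This is $o(1)$ unless $m=2$ and $d=D=3$. There are at most $k_0k$ pairs of that kind. Each has $|\calN(J)|\le3$ with probability $O(n^{-3})$ and $|\calN(J)|=4$ with probability $O(n^{-2})$. By Markov's inequality, with probability $1-o(1)$ there is no pair of the first type and there are at most $k_0/\sqrt n$ of the second.
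\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $k(\varepsilon)$ such that the following holds for all $k\ge k(\varepsilon)$, $1\le s\le k$ and $3\le\omega\le k$. With probability at least $1-\varepsilon$, Alg.~\ref{alg:main} returns a scheme of weight $\omega$ with
\[
P_f\le(1+\varepsilon)\bigl(1-e^{-\Lambda_f}\bigr)\quad\text{for all }0\le f\le s .
\]
In particular, this scheme survives every set of $\min\{s,D-1\}$ stragglers, which is the maximum possible at weight $\omega$.
\end{theorem}

\begin{proof}
Fix sets $T_j$ with the property in Lemma~\ref{lem:exp}. We pass from matchings to ranks as in \cite{source,dau}. Suppose that $|\calN(J)\setminus B|\ge|J|$ for every $J$. Hall's theorem then matches the $k$ blocks to distinct nodes outside $B$. The corresponding $k\times k$ determinant is a nonzero polynomial in the $r_{vj}$. Hence, with probability one, all such sets $B$ are decodable.

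For every other $B$ there is a minimal set $J$ with $|\calN(J)\setminus B|<|J|$. Let $P'$ be the probability that a random set $B$ of $f$ nodes contains some $T_j$. Let $P''$ be the probability that there is such a minimal $J$ with $|J|\ge2$. Then
\[
P_f\le P'+P'',\qquad P'\le\Lambda_f .
\]
Choose $K$ with $1/K\le\varepsilon/2$ and $(1+\varepsilon)(1-e^{-K})\ge1$. The bound is trivial if $\Lambda_f>K$, so assume $\Lambda_f\le K$. Put $q=f/n\le1/2$ and $\rho=D^7q^{cD}$.

\emph{Step 1: $\rho=o(1)$.} This is clear when $D\ge\sqrt{\ln k}$. Let $D<\sqrt{\ln k}$. If $f<2(D+1)$, then $q^D\le k^{-1/2}$ for large $k$. Otherwise
\[
(q/2)^{D+1}\le p_f(D+1)\le\Lambda_f/k\le K/k ,
\]
so $q^D\le2^D(K/k)^{3/4}\le k^{-1/2}$ for large $k$. In both cases $\rho=o(1)$.

\emph{Step 2: $P''\le o(1)\Lambda_f$.} Call two blocks adjacent if they share a node. This graph has maximum degree at most $(D+1)(\omega-1)\le D^2$, and a minimal set $J$ is connected in it. A connected set of size $m$ is traced by a walk of length $2(m-1)$ from any of its blocks. So each block lies in at most $D^{4m}$ such sets.

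For a given $J$ of size $m\ge2$,
\begin{align*}
\Pr\bigl[|\calN(J)\setminus B|<m\bigr]&\le\binom{|\calN(J)|}{m-1}p_f(\sigma(J))\\
&\le D^{3m}p_f(\sigma(J)),
\end{align*}
since $|\calN(J)|\le m(D+1)$ and $e(D+1)\le D^3$. If $J$ satisfies \eqref{eq:exp}, then $p_f(\sigma(J))\le p_f(d(J))\,q^{cDm}$. Indeed, the left side is zero when $\sigma(J)>s$, and \eqref{eq:ratio} applies otherwise. An exceptional pair contributes at most $4p_f(3)=4p_f(D)$. Charging each other $J$ to one of its blocks with $d_j=d(J)$, we get
\[
P''\le\sum_jp_f(d_j)\sum_{m\ge2}\rho^m+\frac{4k_0p_f(D)}{\sqrt n}\le o(1)\Lambda_f .
\]
If $\Lambda_f\le1/K$, this proves the bound, because $\Lambda_f\le(1+\Lambda_f)(1-e^{-\Lambda_f})$.

\emph{Step 3: The range $1/K<\Lambda_f\le K$.} It remains to show that $P'\le1-e^{-\Lambda_f}+o(1)$ here. From $kq^D\ge\Lambda_f>1/K$ and $D\ge3$, we obtain $D=O(\ln k)$ and $f=\Omega(k^{2/3})$. Let $B'$ contain each node independently with probability $q'=q(1+f^{-1/3})$. By Chebyshev's inequality, $|B'|\ge f$ with probability $1-o(1)$. So we can couple the two sets to have $B\subseteq B'$ with probability $1-o(1)$.

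By Harris's inequality \cite{harris}, decreasing events in a product measure are positively correlated. Hence $B'$ contains no $T_j$ with probability at least $\prod_j(1-(q')^{d_j})$. The estimates on $D$ and $f$ give $(q')^{d_j}=(1+o(1))p_f(d_j)$, and these terms are $o(1)$ by Step 1. The product is therefore $e^{-\Lambda_f}+o(1)$, as required.

Finally, $\Lambda_f=0$ for $f<D$. This gives the last statement, whose optimality follows from Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}
For large $k$, the failure probability of this one scheme is within a factor $15$ of that of every scheme of the same weight, for every $f$. The factor is $1+o(1)$ for $f=o(n)$. If the response times are i.i.d., the set of nodes that miss a deadline is uniform given its size. The factor $15$ therefore also applies to the probability of missing any deadline, whatever the distribution of the response times.
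\end{remark}

\begin{remark}
Running the cyclic assignment of \cite{source} at a lower weight does not give Theorem~\ref{thm:main}. If $s\omega\le k/2$, the blocks $J=\{s\omega,\dots,k-1\}$ occupy only $|J|+\omega-1$ nodes in that assignment. Any $\omega$ stragglers among these nodes prevent decoding. Since $|J|\ge n/4$, we get $P_s\to1$ as $s/\omega\to\infty$.
\end{remark}

\begin{remark}
For $\ell=1$, the condition $\omega\ge3$ cannot be dropped. Let $\omega=s=2$, so that $\Lambda_2=O(1/n)$, and assume that the code has rank $k$. Let $\mathbf h_v\in\mathbb R^2$ be the columns of its parity-check matrix. Two stragglers are decodable exactly when their columns are independent. Let $V=\{v:\mathbf h_v\ne0\}$. The blocks give linear relations among the columns in $V$, which span a space of dimension $|V|-2$. Each nonzero relation has at least two terms, and there are at most $2|V|$ terms in all. So at most four relations have more than two terms, and the two-term relations have rank at least $|V|-6$. The columns thus lie on at most six lines, and $P_2\ge1/6-o(1)$.
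\end{remark}

\subsection{Minimum Weight for a Given Reliability}
\label{sec:weight}
We now take $f=s$, so that the central node decodes from exactly $k$ results. The first corollary gives the number of stragglers that a fixed weight can handle.

\begin{corollary}\label{cor:fixed}
Fix $\omega\ge3$, and let $k\to\infty$ with $1\le s\le k$ and $s/n^{1-1/\omega}\to\lambda\in[0,\infty]$. The least $P_s$ among schemes of weight $\omega$ tends to $1-e^{-\lambda^\omega}$.
\end{corollary}

\begin{proof}
If $s\le n/\ln n$, then for large $k$ we have $D=\omega$ and $k_1=s\omega=o(k)$. So $\Lambda_s=(1+o(1))k\,p_s(\omega)\to\lambda^\omega$, and Proposition~\ref{prop:lower} and Theorem~\ref{thm:main} give the limit. If $s>n/\ln n$, take $f=\lfloor n/\ln n\rfloor$. Then $\Lambda_f\ge k\,p_f(2\omega+1)\to\infty$, so $P_s\ge P_f\to1$ for every scheme.
\end{proof}

The second corollary allows the target failure probability to depend on $n$ and to be arbitrarily small.

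\begin{corollary}\label{cor:weight}
Let $k$ exceed a suitable absolute constant, let $1\le s\le k$, and let $0\le\delta\le1/30$. Let $\omega_\delta$ be the least integer $\omega\ge3$ with $\Lambda_s(\omega)\le\delta$.
\begin{itemize}
\item[(i)] Some scheme of weight $\min\{k,\omega_\delta+1\}$ has $P_s\le\delta$.
\item[(ii)] If a scheme of weight $2\le\omega\le k$ has $P_s\le\delta$, then $\omega\ge\omega_\delta-5$. If also $s\le n/21$, then $\omega\ge\omega_\delta-1$.
\end{itemize}
\end{corollary}

\begin{proof}
The quantity $\Lambda_s(\omega)/k$ is the piecewise linear interpolation of $p_s$ at $n\omega/k$. Thus \eqref{eq:ratio} gives
\[
\Lambda_s(\omega+1)\le(s/n)\Lambda_s(\omega)\le\Lambda_s(\omega)/2 .
\]
Also $\Lambda_s(k)=0$. Part (i) follows from Theorem~\ref{thm:main} with $\varepsilon=1/2$. In part (ii), Proposition~\ref{prop:lower} gives $1-e^{-\Lambda_s(\omega)}\le15\delta\le1/2$, and hence $\Lambda_s(\omega)\le21\delta$. Raising the weight by five, or by one if $s\le n/21$, brings this down to at most $\delta$.
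\end{proof}

\begin{example}
Let $s=\lfloor\sqrt n\rfloor$, so that $\hat\omega\sim\sqrt n$. The least failure probability at a fixed weight $\omega\ge3$ is $(1+o(1))n^{1-\omega/2}$. Next let $s=qn$ with $q\in(0,1/2]$ fixed, so that $\hat\omega\sim q(1-q)n$. For fixed $\delta\in(0,1/30]$, the minimum weight is
\[
\frac{(1-q)\ln(k/\delta)}{\ln(1/q)}+O(1).
\]
\end{example}

\subsection{Computational Complexity for a Worker Node}
Suppose that each entry of $\bfA$ is nonzero with probability $\mu$. A node then receives at most $\omega\mu\,tr/k$ nonzero entries in expectation, and this governs both its computation and its transmission time. When $\hat\omega\mu$ is small, the saving over \cite{source} is a factor of about $\hat\omega/\omega$. The storage fraction $1/k$ and the number of blocks are unchanged, and the sets $T_j$ can be sampled in $O(n\omega)$ steps.

\section{Conclusion}
For $s\le k$, weight at least three and large $k$, we determined the least fraction of undecodable straggler sets in coded matrix-vector multiplication. The answer is asymptotically exact for $o(n)$ stragglers and is within a factor $15$ in general. One scheme attains it for all numbers of stragglers, and also has the best worst-case resilience for its weight.

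The exact constant for a linear number of stragglers remains open, as does a matching construction for matrix-matrix multiplication. Our upper bound is asymptotic, with constants too large to give guarantees for a few dozen nodes. We have not studied numerical stability or privacy.

\appendix
\subsection{Proof of Claim~\ref{clm:var}}
\label{app:var}
\begin{proof}
Permutations of the nodes act on functions of $B$ and preserve the inner product $\langle\varphi,\psi\rangle=\E[\varphi\psi]$. Let $\mathcal L=\sum_\tau(I-\tau)$, summed over all transpositions. This operator is self-adjoint and commutes with every permutation. It satisfies
\[
2\langle\varphi,\mathcal L\varphi\rangle=\sum_\tau\|(I-\tau)\varphi\|^2 ,
\]
so its kernel consists of the constants.

Fix an eigenvalue $\zeta>0$, and let $\psi_T$ be the projection of $\varphi_T$ onto its eigenspace. A transposition of two nodes outside $T$ fixes $\varphi_T$, and hence fixes $\psi_T$. The sets $T$ that meet a given transposition $\tau$ have total mass at most $2w$. By the Cauchy--Schwarz inequality,
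\[
\Bigl\|(I-\tau)\sum_T\nu(T)\psi_T\Bigr\|^2\le2w\sum_T\nu(T)\|(I-\tau)\psi_T\|^2 .
\]
Summing over $\tau$ and dividing by $2\zeta$ gives
\[
\Bigl\|\sum_T\nu(T)\psi_T\Bigr\|^2\le2w\sum_T\nu(T)\|\psi_T\|^2 .
\]
The claim follows by summing over the positive eigenvalues.
\end{proof}

\subsection{Proof of Claim~\ref{clm:prod}}
\label{app:prod}
\begin{proof}
Call the nodes outside $U$ marked. Let $F_i$ be the event that the positions of $J$ in round $i$ hold no marked node, and let $E_i=F_1\cap\dots\cap F_i$. Let $Y_i$ be the number of marked nodes in the tail of round $i$. Call a function $\phi\ge0$ admissible for round $i$ if it is nonincreasing, and is constant in case the tail of round $i$ belongs to a segment of $J$. We prove by induction that
\begin{equation}\label{eq:hyp}
\E[\one_{E_i}\phi(Y_i)]\le\pi(a_1)\cdots\pi(a_i)\,\E\phi(Y_i)
\end{equation}
for every admissible $\phi$. The claim is the case $i=\omega$, $\phi=1$.

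By symmetry among the nodes, each round on its own is a uniform permutation, so $\Pr[F_i]=\pi(a_i)$. If the tail does not belong to $J$, then given $F_i$ it is a uniform sample from $n-a_i$ nodes that include all marked nodes. This conditioning makes $Y_i$ stochastically larger. Hence every admissible $\phi$ satisfies
\begin{equation}\label{eq:single}
\E[\one_{F_i}\phi(Y_i)]\le\pi(a_i)\,\E\phi(Y_i).
\end{equation}
This proves \eqref{eq:hyp} for $i=1$.

Let $i>1$. Given the earlier rounds, the head of round $i$ is a uniform sample from the nodes outside the previous tail, and the other nodes follow in uniform order. So the conditional expectation of $\one_{F_i}\phi(Y_i)$ is a function $\bar\phi(Y_{i-1})$. A larger $Y_{i-1}$ makes the number of marked nodes in the head stochastically smaller.

Suppose first that the head is empty or does not belong to $J$. Then $\one_{F_i}\phi(Y_i)$ is a nonincreasing function of the set of marked positions outside the head. This set is uniform given its size, and its size is stochastically nondecreasing in $Y_{i-1}$. So $\bar\phi$ is nonincreasing, and it is admissible for round $i-1$. The induction hypothesis gives
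\begin{equation}\label{eq:pass}
\E[\one_{E_{i-1}}\bar\phi(Y_{i-1})]\le\pi(a_1)\cdots\pi(a_{i-1})\,\E\bar\phi(Y_{i-1}).
\end{equation}

Suppose instead that the head belongs to $J$. Then $\bar\phi$ is a constant times the conditional probability that the head has no marked node, so it is nondecreasing. The previous tail belongs to the same segment, so $E_{i-1}$ forces $Y_{i-1}=0$. On this event $\bar\phi(Y_{i-1})\le\E\bar\phi(Y_{i-1})$, and \eqref{eq:pass} follows from the induction hypothesis for the constant function.

In both cases, the left side of \eqref{eq:pass} equals $\E[\one_{E_i}\phi(Y_i)]$, and $\E\bar\phi(Y_{i-1})$ equals the left side of \eqref{eq:single}. This proves \eqref{eq:hyp}.
\end{proof}

\end{document}
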